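# A SHARP SIMULTANEOUS HYPERCIRCLE INEQUALITY FOR PARTIALLY-CORRUPTED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For exact data, the hypercircle inequality gives one linear combination of the data representers which is the best estimator of every linear functional. For partially-corrupted data, Khompurngson and Novaprateep proved that the best estimator of a single functional keeps this form, but its coefficients depend on the functional. We extend their theorem from one functional to an arbitrary subspace of functionals. We also characterize, for every norm on the data error, the least factor that is lost when one estimator has to serve all functionals. With $k$ corrupted data, this factor is $4/3$ for the Euclidean norm if $k\ge2$, and it is $(k-2+\sqrt{k^2+4})/k$ for every polyhedral norm. For each $l^p$ norm with $1<p<\infty$, we find the best factor independent of $k$, show that it is less than $2$, and attain it by an explicit estimator.

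*2020 Mathematics Subject Classification.* Primary 41A65; Secondary 46E22, 52A40.

*Key words and phrases.* Hypercircle inequality, representer theorem, optimal recovery, Minkowski center.

## 1. Introduction

A function learned from data is usually evaluated at many points, and these are not known at the time of learning. One therefore wants a single function which predicts all the values well. The hypercircle inequality supplies such a function when the data are exact. Its extensions to inaccurate data supply a different function for each value to be predicted. The aim of this paper is to find how well a single function can do.

Let $H$ be a real Hilbert space and let $\mathcal X=\{x_j:j\in\mathbb N_n\}$ be a linearly independent subset, where $\mathbb N_n=\{1,\dots,n\}$. We write $M$ for the span of $\mathcal X$ and put
$$Qx:=(\langle x_j,x\rangle:j\in\mathbb N_n),\qquad Q^Tc:=\sum_{j\in\mathbb N_n}c_jx_j,\qquad G:=QQ^T.$$
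For $d\in\mathbb R^n$, the only solution of $Qx=d$ in $M$ is $x(d):=Q^TG^{-1}d$. The classical hypercircle inequality [6] reads as follows.

*If $\|x\|\le1$ and $Qx=d$, then for every $x_0\in H$*
$$|\langle x(d),x_0\rangle-\langle x,x_0\rangle|\le \operatorname{dist}(x_0,M)\sqrt{1-\|x(d)\|^2},$$
*and no estimate of $\langle x,x_0\rangle$ has a smaller worst-case error.*

Now split $\mathbb N_n$ into a set $I$ of accurate indices, possibly empty, and a set $J$ of $k\ge1$ corrupted indices. Subscripts $I$ and $J$ denote the corresponding parts of a vector or of $Q$. Fix a norm $|||\cdot|||$ on $\mathbb R^k$, with closed unit ball $U$, and a number $\varepsilon>0$. The error set and the *partial hyperellipse* are
$$\mathbb E:=\{e\in\mathbb R^n:e_I=0,\ |||e_J|||\le\varepsilon\},\qquad \mathcal H(d|\mathbb E):=\{x\in H:\|x\|\le1,\ Qx-d\in\mathbb E\}.$$
We always assume that $\mathcal H(d|\mathbb E)\ne\emptyset$. The values of $\langle x,x_0\rangle$ on this set fill an interval $[m_-(x_0,d|\mathbb E),m_+(x_0,d|\mathbb E)]$. The best estimate is its midpoint, whose worst-case error is
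$$\rho(x_0):=\tfrac12\big(m_+(x_0,d|\mathbb E)-m_-(x_0,d|\mathbb E)\big).$$
Khompurngson and Micchelli [11] treated the case $I=\emptyset$. The main theorem of Khompurngson and Novaprateep [12, Theorem 2.9] covers general $I$.

*For each $x_0\in H$ there is an $e_0\in\mathbb E$, depending on $x_0$, such that $x(d+e_0)\in\mathcal H(d|\mathbb E)$ and*
$$|\langle x(d+e_0),x_0\rangle-\langle x,x_0\rangle|\le\rho(x_0),\qquad x\in\mathcal H(d|\mathbb E).\tag{1.1}$$

This theory was continued for the $l^\infty$ norm in [18] and for orthonormal sets in [14]. In kernel regression, Scharnhorst et al. [19] and Lahr et al. [16] compute the endpoints $m_\pm$ by duality, with parameters that depend on $x_0$. For Euclidean error, Beck and Eldar [2] and Foucart and Liao [7] study the best estimator of $x$ itself in the norm of $H$. Foucart and Liao [8] treat mixed accurate and inaccurate data and any Hilbert-valued linear quantity. They take the worst case over all data vectors, and their regularization parameters depend on the quantity.

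Less is known about an estimator which is independent of $x_0$ and is compared with $\rho(x_0)$ at the given $d$. Every element of $\mathcal H(d|\mathbb E)$ has error at most $2\rho(x_0)$, see [21] and the recent survey [15]. The Minkowski–Radon theorem lowers $2$ to $2N/(N+1)$ when $\dim H=N<\infty$. For linear and quadratic constraints, factors below $2$ can also be deduced from general estimates for analytic centers [3, 17]. To our knowledge, the best factor has not been found for any error norm.

We prove that for every closed subspace $W$ of functionals, a best simultaneous estimator has the form $x(d+e_0)$. The case $\dim W=1$ is (1.1). For $W=H\neq M$, the best factor valid for all $d$ and $\varepsilon$ does not depend on $H$, $\mathcal X$ or $I$. It is given by a formula involving only the caps of $U$, and it has the following values.

| Error norm on $\mathbb R^k$ | Best factor |
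|---|---|
| any norm, $k=1$ | $\sqrt5-1$ |
| $l^2$, $k\ge2$ | $4/3$, the least among all norms |
| $l^1$, $l^\infty$, any polyhedral norm | $(k-2+\sqrt{k^2+4})/k$, the largest among all norms |
| $l^p$, $1<p<\infty$, supremum over $k$ | $2/(1+\theta_p)<2$, with $\theta_p$ defined by (3.1) |

Section 2 deals with an arbitrary error norm and leads up to the main result, Theorem 2.6. Section 3 treats the $l^p$ norms, and Section 4 contains concluding remarks.

## 2. Simultaneous hypercircle inequality for partially-corrupted data

We abbreviate
$$K:=\mathcal H(d|\mathbb E),\qquad A:=K\cap M,\qquad h(w):=m_+(w,d|\mathbb E),$$
so that $2\rho(w)=h(w)+h(-w)$. The set $K$ is convex and weakly compact. The set $A$ is convex and compact, and it consists of the vectors $x(d+e)$, $e\in\mathbb E$, which lie in $K$. The elements of $K$ are the sums $a+y$ with $a\in A$, $y\perp M$ and $\|y\|^2\le1-\|a\|^2$. Hence, if $P$ is the orthogonal projection onto $M^\perp$,
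$$h(w)=\max_{a\in A}\Big\{\langle a,w\rangle+\sqrt{1-\|a\|^2}\,\|Pw\|\Big\}.\tag{2.1}$$

Let $W$ be a closed subspace of $H$ with orthogonal projection $P_W$. For $z\in H$, let $C(z,W)$ be the least $C\ge1$ such that
$$|\langle z,w\rangle-\langle x,w\rangle|\le C\rho(w)\qquad\text{for all }x\in K,\ w\in W,$$
and let $C(z,W)=\infty$ if there is no such $C$. The best factor for $W$ is
$$C(W,d|\mathbb E):=\inf_{z\in H}C(z,W).$$

For $0\le\theta\le1$, we call $\zeta$ a *$\theta$-center* of a nonempty convex set $S$ if
$$(1+\theta)\zeta-\theta S\subseteq S.$$
This is the notion behind Minkowski's measure of symmetry [3, 9]. The $\theta$-centers form a convex subset of $S$, and an affine map sends them to $\theta$-centers of the image of $S$. Our first lemma is the standard description of them by support functions.

**Lemma 2.1.** *For $z\in H$ and $0\le\theta\le1$ the following are equivalent.*

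(i) $C(z,W)\le2/(1+\theta)$.

(ii) $(1+\theta)\langle z,w\rangle+\theta h(-w)\le h(w)$ *for all $w\in W$.*

(iii) *$P_Wz$ is a $\theta$-center of $P_WK$.*

*Proof.* Since $W=-W$, statement (i) says that
$$\langle z,w\rangle+h(-w)\le\frac{h(w)+h(-w)}{1+\theta},\qquad w\in W.$$
This rearranges to (ii). The two sides of (ii) are the support functions of the closed convex sets $(1+\theta)P_Wz-\theta P_WK$ and $P_WK$, so (ii) is equivalent to (iii). □

We now show that a best estimator has representer form. One cannot simply project an estimator onto $M$, because $W$ need not be invariant under this projection. We use instead the method of folding in a hyperplane, which goes back to Aleksandrov. Brasco and Magnanini [5] use it to locate other centers of a convex body.

**Theorem 2.2.** *For every closed subspace $W$ there is an $e_0\in\mathbb E$ such that $x(d+e_0)\in\mathcal H(d|\mathbb E)$ and*
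$$C(x(d+e_0),W)=C(W,d|\mathbb E).$$

*Proof.* The function $C(\cdot,W)$ is lower semicontinuous and is at most $2$ on the compact set $A$. So it has a minimum on $A$. Also $C(z,W)=C(P_Wz,W)$. It therefore suffices to prove the following: if $0\le\theta\le1$ and
$$Z:=\{z\in W:C(z,W)\le2/(1+\theta)\}$$
is nonempty, then $Z$ meets $P_WA$.

Suppose that it does not. By Lemma 2.1, $Z$ is closed and convex. Hence there are $v\in W$ and $\alpha\in\mathbb R$ with
$$\langle a,v\rangle\le\alpha<\langle z,v\rangle\qquad\text{for all }a\in A,\ z\in Z.\tag{2.2}$$
Fix $z\in Z$. Lemma 2.1 with $\theta=0$ gives $h(v)\ge\langle z,v\rangle>\alpha$, so $Pv\ne0$ by (2.1). We rescale $v$ and $\alpha$ so that $\|Pv\|=1$, and we put
$$z':=z-(\langle z,v\rangle-\alpha)Pv,\qquad g(w):=h(w)-\langle z',w\rangle.$$
Then $\langle z',v\rangle=\alpha$. For $w\in W$ let
$$w^*:=w-2\langle w,Pv\rangle v\in W.$$
This map is linear, and $\langle w^*,Pv\rangle=-\langle w,Pv\rangle$, $w^{**}=w$ and $\|Pw^*\|=\|Pw\|$. We claim that
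$$\theta g(-w)\le g(w)\le g(w^*)\qquad\text{if }w\in W\text{ and }\langle w,Pv\rangle\ge0.\tag{2.3}$$
For such $w$ we have $\langle z',w\rangle\le\langle z,w\rangle$, so the first inequality follows from Lemma 2.1(ii) for $z$. For $a\in A$ we have $\langle a-z',v\rangle\le0$, and so
$$\langle a-z',w^*\rangle=\langle a-z',w\rangle-2\langle w,Pv\rangle\langle a-z',v\rangle\ge\langle a-z',w\rangle.$$
Together with (2.1), this gives the second inequality.

If $\langle w,Pv\rangle<0$, then (2.3) applies to $-w$ and to $w^*$, and we obtain
$$\theta g(-w)\le\theta g(-w^*)\le g(w^*)\le g(w).$$
Thus $\theta g(-w)\le g(w)$ for every $w\in W$. This is Lemma 2.1(ii) for $z'$, so $P_Wz'\in Z$. But $\langle P_Wz',v\rangle=\alpha$, contrary to (2.2). □

Next we introduce the constant which governs the size of $C(W,d|\mathbb E)$. Let $\mathcal L$ be the set of affine functions $\ell$ on $\mathbb R^k$ with $\max_U\ell=1$. Each $\ell\in\mathcal L$ cuts off a *cap* $U_\ell:=\{u\in U:\ell(u)\ge0\}$. We put
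$$Z_\theta(\ell):=\{\zeta\in U:\ \ell(\zeta)\ge\theta,\ \ (1+\theta)\zeta-\theta U_\ell\subseteq U\}.$$
These sets are compact and convex. They decrease as $\theta$ increases, and $Z_0(\ell)=U_\ell$. By compactness, the numbers $\theta\in[0,1]$ with $Z_\theta(\ell)\ne\emptyset$ form a closed interval containing $0$. So we may define
$$\theta(U):=\max\{\theta\in[0,1]:Z_\theta(\ell)\ne\emptyset\text{ for all }\ell\in\mathcal L\},\qquad \kappa(U):=\frac{2}{1+\theta(U)}.\tag{2.4}$$
This definition makes sense for any convex body, and it is invariant under invertible affine maps.

We shall need two classical theorems, due to Kakutani and to Minkowski and Radon.

**Theorem (K)** [10]. *Let $U\subset\mathbb R^k$ be nonempty, compact and convex. Suppose that $F$ assigns to each $\zeta\in U$ a nonempty convex set $F(\zeta)\subseteq U$ and has a closed graph. Then $\zeta\in F(\zeta)$ for some $\zeta\in U$.*

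**Theorem (MR)** [4, §34], [9]. *Let $r\ge1$. Every nonempty compact convex set of dimension at most $r$ has a $(1/r)$-center, namely its centroid.*

**Lemma 2.3.** *The set $K$ has a $\theta(U)$-center which lies in $M$.*

*Proof.* Write $\theta=\theta(U)$. If $K$ is a single point, that point lies in $A$ and we are done. Otherwise the midpoint $\bar x$ of two distinct points of $K$ satisfies $\|\bar x\|<1$.

For $u\in\mathbb R^k$ let $Ru:=x(e)$, where $e_I=0$ and $e_J=u$. Put
$$a(u):=x(d)+\varepsilon Ru,\qquad u(x):=\varepsilon^{-1}(Q_Jx-d_J).\tag{2.5}$$
If $Q_Ix=d_I$, then $a(u(x))$ is the orthogonal projection of $x$ onto $M$. For $\zeta\in U$ consider the affine function
$$L_\zeta(u):=1+\|a(\zeta)\|^2-2\langle a(\zeta),a(u)\rangle.$$
It satisfies
$$L_\zeta(u(x))=1-\|x\|^2+\|x-a(\zeta)\|^2\qquad\text{whenever }Q_Ix=d_I.\tag{2.6}$$
In particular, $\mu_\zeta:=\max_UL_\zeta\ge1-\|\bar x\|^2>0$. So $\ell_\zeta:=L_\zeta/\mu_\zeta$ belongs to $\mathcal L$ and depends continuously on $\zeta$.

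The map $\zeta\mapsto Z_\theta(\ell_\zeta)$ has nonempty convex values. To see that its graph is closed, let $\zeta_i\to\zeta$ and $\eta_i\to\eta$ with $\eta_i\in Z_\theta(\ell_{\zeta_i})$. Then $\eta\in U$ and $\ell_\zeta(\eta)\ge\theta$. If $u\in U$ and $\ell_\zeta(u)>0$, then $u\in U_{\ell_{\zeta_i}}$ for large $i$, and so $(1+\theta)\eta-\theta u\in U$. Such points $u$ are dense in $U_{\ell_\zeta}$, because $U$ is convex and $\max_U\ell_\zeta=1$. Hence $\eta\in Z_\theta(\ell_\zeta)$.

By Theorem (K) there is a $\zeta\in Z_\theta(\ell_\zeta)$. Put $z=a(\zeta)$ and $\mu=\mu_\zeta$. Let $x\in K$ and $x'=(1+\theta)z-\theta x$. By (2.6),
$$0\le\|x-z\|^2\le L_\zeta(u(x))\le\mu.$$
Thus $u(x)\in U_{\ell_\zeta}$, and therefore $u(x')=(1+\theta)\zeta-\theta u(x)\in U$. Clearly $Q_Ix'=d_I$. Finally, (2.6) for $x'$ gives
$$\begin{aligned}1-\|x'\|^2&=(1+\theta)L_\zeta(\zeta)-\theta L_\zeta(u(x))-\theta^2\|x-z\|^2\\&\ge(1+\theta)\theta\mu-\theta\mu-\theta^2\mu=0.\end{aligned}$$
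So $x'\in K$. □

Some loss is unavoidable as soon as two functionals are involved.

**Example.** Let $H=\mathbb R^3$, $x_1=(1,0,0)$, $x_2=(0,1,0)$, $I=\{1\}$, $d=(0,1)$, $U=[-1,1]$ and $\varepsilon=1$. Then $K$ is the half disc
$$\{(0,s,t):s\ge0,\ s^2+t^2\le1\}.$$
The midpoint estimate for $x_0=(0,1,0)$ is $1/2$. For each of $x_0=(0,1,\pm1)$ it is $(\sqrt2-1)/2$. The first vector is the average of the other two, so no single $z$ produces all three midpoints. Moreover, the element of $K$ of least norm is $0$, and $C(0,H)=2$.

To measure the worst loss, we keep $H$, $\mathcal X$, $I$ and the norm fixed. For $r\in\{1,2,\dots,\infty\}$ we define
$$\kappa_r:=\sup\{C(W,d|\mathbb E):\ \varepsilon>0,\ \mathcal H(d|\mathbb E)\ne\emptyset,\ \dim W\le r\}\in[1,2],$$
where $r=\infty$ means that $W$ is unrestricted. Lower bounds will come from the sets
$$S_\ell:=\{(u,t)\in U\times\mathbb R:t^2\le\ell(u)\},$$
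which are limits of affine images of partial hyperellipses. Below, $(\cdot,\cdot)$ and $|\cdot|$ denote the Euclidean inner product and norm.

**Lemma 2.4.** *Suppose that $M\ne H$, $r<\infty$ and $\kappa_r=2/(1+\theta)$. Then $\Pi(S_\ell)$ has a $\theta$-center for every nonconstant $\ell\in\mathcal L$ and every affine map $\Pi:\mathbb R^{k+1}\to\mathbb R^r$.*

*Proof.* Write $\ell(u)=b-2(c,u)$ with $c\ne0$. Put $\lambda=\|Q_J^Tc\|^{-1}$ and $\xi=\lambda Q_J^Tc$. Then $\xi$ is a unit vector in $M$ and $\langle\xi,Ru\rangle=\lambda(c,u)$. For small $\varepsilon>0$ choose the data
$$d=\sqrt{1-\varepsilon\lambda b}\;Q\xi.$$
By (2.5), $1-\|a(u)\|^2=\varepsilon\lambda f_\varepsilon(u)$, where
$$f_\varepsilon(u)=b-2\sqrt{1-\varepsilon\lambda b}\,(c,u)-\varepsilon\lambda^{-1}\|Ru\|^2.$$
As $\varepsilon\to0$, $f_\varepsilon$ tends to $\ell$ uniformly on $U$. In particular $K\ne\emptyset$ for small $\varepsilon$.

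Choose a unit vector $y\perp M$. The affine map
$$\Phi(x):=\Big(u(x),\ \frac{\langle x,y\rangle}{\sqrt{\varepsilon\lambda}}\Big)$$
sends $K$ onto $S^\varepsilon:=\{(u,t)\in U\times\mathbb R:t^2\le f_\varepsilon(u)\}$. The continuous affine map $\Pi\circ\Phi:H\to\mathbb R^r$ factors through $P_W$ for some subspace $W$ of dimension at most $r$. By Theorem 2.2 and Lemma 2.1, $P_WK$ has a $\theta$-center. Hence $\Pi(S^\varepsilon)$ has a $\theta$-center $\zeta_\varepsilon$.

The sets $S^\varepsilon$ are uniformly bounded, and all their limit points as $\varepsilon\to0$ lie in $S_\ell$. Choose a sequence $\varepsilon\to0$ along which $\zeta_\varepsilon\to\zeta$. If $u\in U$ and $t^2<\ell(u)$, then $(u,t)\in S^\varepsilon$ for small $\varepsilon$. Passing to the limit, we obtain
$$(1+\theta)\zeta-\theta\,\Pi(u,t)\in\Pi(S_\ell).$$
Such points $(u,t)$ are dense in $S_\ell$, since $\ell(u)-t^2$ is concave and takes the value $1$ on $S_\ell$. So $\zeta$ is a $\theta$-center of $\Pi(S_\ell)$. □

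The last lemma estimates $\theta(U)$. Let
$$\tau_k:=\tfrac12\big(\sqrt{k^2+4}-k\big)$$
be the positive root of $\tau^2+k\tau=1$.

**Lemma 2.5.** (i) *For every norm, $\theta(U)\ge\tau_k$.*

(ii) *If $k\ge2$, then $\theta(U)\le1/2$.*

(iii) *If $U$ is a polytope, then $\theta(U)=\tau_k$.*

(iv) *Let $U$ be a polytope, $1\le r\le k$ and $1/r<\theta\le1$. Then there are a nonconstant $\ell\in\mathcal L$ and an affine map $\Pi:\mathbb R^{k+1}\to\mathbb R^r$ such that $\Pi(S_\ell)$ has no $\theta$-center.*

*Proof.* (i) Let $\ell\in\mathcal L$ and $\tau=\tau_k$. Choose $q\in U$ with $\ell(q)=1$, and let $c$ be a $(1/k)$-center of $U_\ell$. Since $(1+1/k)c-q/k\in U_\ell$, we have $(k+1)\ell(c)\ge1$. Define $\zeta$ by
$$(1+\tau)\zeta=(k+1)\tau c+\tau^2q.$$
Then $\zeta$ is a convex combination of $c$ and $q$, and $(1+\tau)\ell(\zeta)\ge\tau+\tau^2$. For $u\in U_\ell$,
$$(1+\tau)\zeta-\tau u=k\tau\Big(\big(1+\tfrac1k\big)c-\tfrac1ku\Big)+\tau^2q\in U.$$
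Thus $\zeta\in Z_\tau(\ell)$.

(ii) Let $q\in U$ have maximal Euclidean norm, and put $\delta(u)=(q,q-u)$. Then $|u-q|^2\le2\delta(u)$ on $U$. Let $N$ be the least number such that
$$|u-u'|^2\le N\delta(u)\qquad\text{whenever }u,u'\in U\text{ and }\delta(u)=\delta(u').$$
We have $N\le8$, and $N>0$ because $k\ge2$.

Take such a pair with $\delta(u)=t>0$, and put $\theta=\theta(U)$. The function $\ell=1-\delta/t$ belongs to $\mathcal L$, and $u,u'\in U_\ell$. Choose $\zeta\in Z_\theta(\ell)$, so that $\delta(\zeta)\le(1-\theta)t$. The points $(1+\theta)\zeta-\theta u$ and $(1+\theta)\zeta-\theta u'$ lie in $U$. They have a common value of $\delta$, which is at most $(1-\theta-\theta^2)t$. Hence
$$\theta^2\,\frac{|u-u'|^2}{t}\le N(1-\theta-\theta^2).$$
Taking the supremum over all such pairs gives $\theta^2\le1-\theta-\theta^2$, that is, $\theta\le1/2$.

(iii) We first choose coordinates. Take faces $F_0\subset F_1\subset\dots\subset F_k=U$ with $\dim F_j=j$. Move the origin to the vertex $F_0$ and pick $b_j\in F_j\setminus F_{j-1}$. Then $b_1,\dots,b_j$ is a basis of the span of $F_j$. In the basis $b_1,\dots,b_k$, a point of $F_j\setminus F_{j-1}$ has positive $j$th coordinate, and its later coordinates vanish. So the last nonzero coordinate of every nonzero vertex is positive.

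Pass to the basis $v_j=\eta^jb_j\in U$, where $0<\eta<1$. Let $u_1,\dots,u_k$ be the new coordinates and put $\sigma(u)=\sum_ju_j$. As $\eta\to0$, the last nonzero coordinate of each nonzero vertex dominates its other coordinates. Given $\gamma>0$, we can therefore choose $\eta$ so that
$$\sigma(u)\ge0,\qquad u_j\ge-\gamma\sigma(u)\quad(1\le j\le k)\tag{2.7}$$
at all vertices, and hence on all of $U$. Then $\ell=1-\sigma$ belongs to $\mathcal L$, and $0,v_1,\dots,v_k\in U_\ell$.

Let $\theta=\theta(U)$ and $\zeta\in Z_\theta(\ell)$, so that $\sigma(\zeta)\le1-\theta$. The point $(1+\theta)\zeta-\theta v_j$ lies in $U$, and $\sigma\le1$ there. By (2.7), $(1+\theta)\zeta_j-\theta\ge-\gamma$. Summing over $j$ gives
$$1-\theta^2-k\theta\ge-k\gamma.$$
Since $\gamma$ is arbitrary, $\theta\le\tau_k$. Equality follows from (i).

(iv) Keep these coordinates and this $\ell$, and let $\Pi(u,t)=(u_1,\dots,u_r)$. The set $\Pi(S_\ell)$ contains $0$ and the $r$ coordinate unit vectors. By (2.7), its points satisfy $u_j\ge-\gamma$ and $\sum_{j\le r}u_j\le1+k\gamma$. A $\theta$-center $\zeta$ would therefore satisfy
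$$(1+\theta)\zeta_j\ge\theta-\gamma\quad(1\le j\le r),\qquad(1+\theta)\sum_{j\le r}\zeta_j\le1+k\gamma.$$
These imply $r(\theta-\gamma)\le1+k\gamma$, which is false for small $\gamma$. □

We come to the main result.

**Theorem 2.6.** *Let $\kappa(U)$ be defined by (2.4).*

(a) *Let $W$ be a closed subspace of dimension $r$, where $1\le r\le\infty$. There is an $e_0\in\mathbb E$ such that $x(d+e_0)$ lies in $\mathcal H(d|\mathbb E)$, minimizes $C(\cdot,W)$ over $H$, and satisfies*
$$|\langle x(d+e_0),x_0\rangle-\langle x,x_0\rangle|\le\min\Big\{\frac{2r}{r+1},\ \kappa(U)\Big\}\,\rho(x_0)\tag{2.8}$$
*for all $x\in\mathcal H(d|\mathbb E)$ and all $x_0\in W$. Here $2r/(r+1)$ is read as $2$ if $r=\infty$.*

(b) *Suppose that $M\ne H$. If $r\ge k+1$, then $\kappa_r=\kappa(U)$. If $r\le k$ and $U$ is a polytope, then $\kappa_r=2r/(r+1)$. In both cases the constant in (2.8) is the best possible.*

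(c) *For every norm,*
$$\kappa(U)\le\frac{k-2+\sqrt{k^2+4}}{k}<2,$$
*and the first inequality is an equality when $U$ is a polytope. If $k\ge2$, then $\kappa(U)\ge4/3$.*

*Proof.* (a) Lemmas 2.3 and 2.1 give $C(W,d|\mathbb E)\le C(H,d|\mathbb E)\le\kappa(U)$. If $r<\infty$, Theorem (MR) for $P_WK$ and Lemma 2.1 give $C(W,d|\mathbb E)\le2r/(r+1)$. Now take $e_0$ from Theorem 2.2.

(b) Write $\kappa_{k+1}=2/(1+\theta)$. We show that $Z_\theta(\ell)\ne\emptyset$ for every $\ell\in\mathcal L$. If $\ell\equiv1$, then $0\in Z_\theta(\ell)$ because $U=-U$.

Otherwise $S_\ell$ has a $\theta$-center by Lemma 2.4. The set of its $\theta$-centers is convex and invariant under $(u,t)\mapsto(u,-t)$, so it contains a point $(\zeta,0)$ with $\zeta\in U$. Applying the definition of a $\theta$-center to the points $(u,0)$, $u\in U_\ell$, we get
$$(1+\theta)\zeta-\theta U_\ell\subseteq U.$$
Applying it to $(q,1)$, where $q\in U$ and $\ell(q)=1$, we get
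$$\theta^2\le(1+\theta)\ell(\zeta)-\theta,$$
that is, $\ell(\zeta)\ge\theta$. Thus $\zeta\in Z_\theta(\ell)$.

It follows that $\theta\le\theta(U)$. With (a), this gives $\kappa(U)\le\kappa_{k+1}\le\kappa_r\le\kappa(U)$ for $r\ge k+1$.

If $U$ is a polytope and $r\le k$, write $\kappa_r=2/(1+\theta)$. Lemmas 2.4 and 2.5(iv) give $\theta\le1/r$, and (a) gives the reverse inequality.

(c) This follows from Lemma 2.5(i)–(iii), since $2/(1+\tau_k)=(k-2+\sqrt{k^2+4})/k$. □

For $r=1$ the constant in (2.8) is $1$, and we recover (1.1). For $W=H$, the vector $e_0$ is independent of the functional, as in the classical hypercircle inequality. The same vector then serves all vector-valued quantities.

**Corollary 2.7.** *There is an $e_0\in\mathbb E$ such that, for every real normed space $Y$ and every bounded linear map $T:H\to Y$,*
$$\sup_{x\in\mathcal H(d|\mathbb E)}\|Tx-Tx(d+e_0)\|_Y\le\kappa(U)\inf_{y\in Y}\ \sup_{x\in\mathcal H(d|\mathbb E)}\|Tx-y\|_Y.$$
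*If $M\ne H$, no smaller constant has this property for all $d$ and $\varepsilon$.*

*Proof.* Take $e_0$ from Theorem 2.6 with $W=H$. Let $\varphi\in Y^*$ have norm at most $1$, and let $x_0\in H$ represent $\varphi\circ T$. Then $\rho(x_0)\le\sup_{x\in K}\|Tx-y\|_Y$ for every $y\in Y$. Apply (2.8) and take the supremum over $\varphi$. Sharpness follows from Theorem 2.6(b) with $Y=\mathbb R$. □

## 3. Simultaneous hypercircle inequality for data error measured with the $l^p$ norm

Let $U_p^k$ be the unit ball of the $l^p$ norm $|||\cdot|||_p$ on $\mathbb R^k$, and let $\mathbb E_p$ be the corresponding error set. For $p=1$ and $p=\infty$, Theorem 2.6(c) gives $\kappa(U_p^k)$ exactly, and it tends to $2$ as $k\to\infty$. We now show that for $1<p<\infty$ the constants stay away from $2$.

Put
$$D_p(t):=|1+t|^p-1-pt.$$
This function is convex, vanishes at $0$ and is positive elsewhere. Let $\theta_p$ be the largest $\theta\in[0,1]$ such that
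$$D_p(-\theta t)\le(1-\theta-\theta^2)\,D_p(t)\qquad\text{for all }t\in\mathbb R.\tag{3.1}$$
It exists because the admissible $\theta$ form a closed set containing $0$. Moreover,
$$0<\theta_p\le\tfrac12,\qquad\theta_2=\tfrac12.$$
Indeed, $D_p(-t)/D_p(t)$ is continuous for $t\ne0$ and tends to $1$ at $0$ and at $\pm\infty$. So it is bounded by some $N$. By convexity $D_p(-\theta t)\le\theta ND_p(t)$, which gives (3.1) for small $\theta>0$. Dividing (3.1) by $t^2$ and letting $t\to0$ gives $\theta^2\le1-\theta-\theta^2$, or $\theta\le1/2$. For $p=2$ this condition is equivalent to (3.1), because $D_2(t)=t^2$.

The estimator in the next theorem is a weighted analytic center. Analytic centers were introduced by Sonnevend [20], and Bai, Ye and Tempo [1] used them for estimation with bounded errors. The proof compares Bregman remainders of $|s|^p$; for related comparisons see Kindermann [13]. It is the choice of weights through (3.1) that produces the sharp constant.

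**Theorem 3.1.** *Let $1<p<\infty$, and suppose that $\mathcal H(d|\mathbb E_p)$ has more than one point. The function*
$$\big(1-\|x\|^2\big)^{\theta_p}\big(\varepsilon^p-|||Q_Jx-d_J|||_p^p\big)^{1-\theta_p}\tag{3.2}$$
*has a unique maximizer on $\mathcal H(d|\mathbb E_p)$. It has the form $x(d+e_0)$ with $e_0\in\mathbb E_p$, and*
$$|\langle x(d+e_0),x_0\rangle-\langle x,x_0\rangle|\le\frac{2}{1+\theta_p}\,\rho(x_0)$$
*for all $x\in\mathcal H(d|\mathbb E_p)$ and all $x_0\in H$.*

*Proof.* Write $\theta=\theta_p$ and
$$f(x)=1-\|x\|^2,\qquad g(x)=\varepsilon^p-|||Q_Jx-d_J|||_p^p.$$
Both functions are concave and continuously differentiable. The set $K$ contains a point of norm less than $1$. Moving it slightly towards $x(d)$ gives a point of $K$ at which $f$ and $g$ are both positive.

Projection onto $M$ maps $K$ onto $A$, leaves $g$ unchanged and does not decrease $f$. So (3.2) attains a positive maximum over $K$ at some $z\in A$. The maximizer is unique because $\theta\log f+(1-\theta)\log g$ is strictly concave where $f,g>0$.

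For $v\in H$ consider the nonnegative remainders
$$B_f(v):=f(z)+f'(z)v-f(z+v),\qquad B_g(v):=g(z)+g'(z)v-g(z+v).$$
We have $B_f(v)=\|v\|^2$. With $s=Q_Jz-d_J$ and $t=Q_Jv$,
$$B_g(v)=\sum_{j\in J}\Big(|s_j+t_j|^p-|s_j|^p-p|s_j|^{p-1}\operatorname{sgn}(s_j)\,t_j\Big).$$
If $s_j\ne0$, the $j$th term equals $|s_j|^pD_p(t_j/s_j)$, and (3.1) applies to it. The resulting inequality extends to $s_j=0$ by continuity. Thus
$$B_f(-\theta v)=\theta^2B_f(v),\qquad B_g(-\theta v)\le(1-\theta-\theta^2)B_g(v).\tag{3.3}$$

Now let $x\in K$ and $v=x-z$, and put
$$\alpha=1+\frac{f'(z)v}{f(z)},\qquad\beta=1+\frac{g'(z)v}{g(z)}.$$
Since $f(x)\ge0$ and $g(x)\ge0$,
$$0\le B_f(v)\le\alpha f(z),\qquad0\le B_g(v)\le\beta g(z).\tag{3.4}$$
In particular $\alpha,\beta\ge0$. Because $Q_Iv=0$ and $f(z),g(z)>0$, the point $z+\eta v$ lies in $K$ for small $|\eta|$. So the derivative of $\theta\log f+(1-\theta)\log g$ at $z$ in the direction $v$ vanishes. This says that
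$$\theta\alpha+(1-\theta)\beta=1.\tag{3.5}$$
From (3.3), (3.4) and (3.5) we obtain
$$\frac{f(z-\theta v)}{f(z)}\ge1-\theta(\alpha-1)-\theta^2\alpha=(1+\theta)(1-\theta\alpha)\ge0$$
and
$$\frac{g(z-\theta v)}{g(z)}\ge1-\theta(\beta-1)-(1-\theta-\theta^2)\beta=(1+\theta)\big(1-(1-\theta)\beta\big)\ge0.$$
Hence $(1+\theta)z-\theta x=z-\theta v\in K$. So $z$ is a $\theta$-center of $K$, and Lemma 2.1 completes the proof. □

No estimator has a better factor that is independent of $k$.

**Theorem 3.2.** *For $1<p<\infty$,*
$$\sup_{k\ge1}\kappa(U_p^k)=\lim_{k\to\infty}\kappa(U_p^k)=\frac{2}{1+\theta_p}.$$
*For $p=2$, we have $\kappa(U_2^k)=4/3$ for every $k\ge2$.*

*Proof.* Apply Theorem 3.1 in any space with $M\ne H$, noting that the factor is $1$ when $K$ is a single point. Theorem 2.6(b) then gives $\kappa(U_p^k)\le2/(1+\theta_p)$ for all $k$. The statement for $p=2$ follows from this and Theorem 2.6(c).

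It remains to show that (3.1) holds whenever $0\le\theta<\limsup_k\theta(U_p^k)$. We let $k\to\infty$ along a sequence on which $\theta(U_p^k)\ge\theta$. By affine invariance, we may replace $U_p^k$ in (2.4) by
$$V:=\Big\{u\in\mathbb R^k:\sum_j|1+u_j|^p\le k\Big\}=\Big\{u\in\mathbb R^k:\sum_jD_p(u_j)\le\delta(u)\Big\},$$
where $\delta(u):=-p\sum_ju_j$. Note that $\min_V\delta=\delta(0)=0$.

Fix $t\in\mathbb R$ and $L>D_p(t)$, and put $\ell=1-\delta/L\in\mathcal L$. Consider
$$u=(t,s,\dots,s),\qquad s=-\frac{t+L/p}{k-1}.$$
Then $\delta(u)=L$. Since $D_p(s)=O(s^2)$ as $s\to0$, we also have $\sum_jD_p(u_j)=D_p(t)+O(1/k)$. So $u$ lies in the cap $V_\ell$ for large $k$.

The set $Z_\theta(\ell)$ is nonempty, convex and invariant under permutations of the coordinates. It therefore contains a point $\zeta=(\sigma,\dots,\sigma)$. This point satisfies
$$0\le\delta(\zeta)=-pk\sigma\le(1-\theta)L,$$
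so $\sigma\to0$ as $k\to\infty$. Since $u'=(1+\theta)\zeta-\theta u$ belongs to $V$,
$$D_p\big((1+\theta)\sigma-\theta t\big)\le\delta(u')\le(1-\theta-\theta^2)L.$$
Letting first $k\to\infty$ and then $L\downarrow D_p(t)$ gives (3.1). □

For instance, when $p=4$, inequality (3.1) divided by $t^2$ is quadratic in $t$. Its discriminant shows that $\theta_4$ is the root in $(0,1/2)$ of
$$4\theta^4-\theta^3+3\theta^2-4\theta+1=0.$$
The best factor independent of $k$ is then $2/(1+\theta_4)\approx1.492$.

We close with the case $p=2$. By (3.5), applied to directions $v$ with $Q_Iv=0$, the estimator $z$ of Theorem 3.1 minimizes
$$|Q_Jx-d_J|^2+\lambda\|x\|^2\quad\text{subject to }Q_Ix=d_I,\qquad\text{where }\lambda=\frac{\varepsilon^2-|Q_Jz-d_J|^2}{1-\|z\|^2}.$$
Thus one regularization parameter, chosen without reference to the quantity being estimated, is within the factor $4/3$ of the best estimate of every linear quantity.

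If $\mathcal X$ is orthonormal, this estimator is
$$z=\sum_{i\in I}d_ix_i+s\sum_{j\in J}d_jx_j,$$
where $s$ maximizes
$$\big(1-|d_I|^2-s^2|d_J|^2\big)\big(\varepsilon^2-(1-s)^2|d_J|^2\big)$$
among the real numbers for which both factors are positive.

## 4. Conclusion

For partially-corrupted data, a best simultaneous estimator of any closed subspace of functionals is a linear combination of the data representers. One such combination estimates all linear quantities within the factor $\kappa(U)$, and this factor is the best possible whenever the representers do not span $H$. We evaluated $\kappa(U)$ for the Euclidean norm and for all polyhedral norms. For the other $l^p$ norms we evaluated its supremum over $k$, while for a fixed $k\ge2$ it is given only through the extremal problem (2.4). The exact value of $\kappa_r$ for a non-polyhedral norm and $2\le r\le k$ is not determined here.
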